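# The Second-Order Cost of Unknown Variances in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying the best of $K$ Gaussian arms with unknown variances takes $(1+o(1))T^\star L$ samples, where $L=\log(1/\delta)$ and $T^\star$ is the characteristic time. We determine how far this estimate can be sharpened. On every instance, the smallest expected sample complexity of a $\delta$-correct algorithm is
$$T^\star L+S_{1/2}\,L^{1/2}+(1+o(1))\,S_{1/3}\,L^{1/3}+O(\log L),$$
with explicit constants, and one version of Track-and-Stop attains it on all instances. Both constants vanish when the variances are known. When they are unknown, each can be positive as soon as $K\ge3$, and we characterize the instances on which this happens. The cause is the non-convexity of the minimization that defines the transportation cost.

## 1 Introduction

We consider a bandit with $K\ge2$ arms, where arm $b$ has distribution $\mathcal N(\mu_b,\sigma_b^2)$. The instance $\theta=(\mu,\sigma^2)$ is unknown and has a unique best arm $a^\star(\mu)=\arg\max_b\mu_b$. An algorithm pulls one arm per round, based on past observations and on internal randomization. At a stopping time $\tau_\delta$, it recommends an arm $\hat a$.

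**Definition 1 ($\delta$-correct).** An algorithm is $\delta$-correct if $\mathbb P_\theta(\tau_\delta<\infty,\ \hat a\ne a^\star(\mu))\le\delta$ on every instance $\theta$.

Let $E^\star_\delta(\theta)$ be the infimum of $\mathbb E_\theta[\tau_\delta]$ over all $\delta$-correct algorithms, including those tuned to $\theta$. Write $L=\log(1/\delta)$. Jourdan, Degenne and Kaufmann (2023) identified the characteristic time $T^\star$ of this problem and proved that
$$T^\star\log(1/(2.4\delta))\le E^\star_\delta(\theta)\le T^\star L+o(L).$$
They single out the calibration of stopping thresholds as the main route to further gains. A threshold of size $L+O(\log L)$ is already enough for correctness, so one might expect that a good sampling rule brings the remainder down to $O(\log L)$.

We show that this is impossible in general, and we find the correct remainder on every instance. We define a randomly perturbed characteristic time and prove that its expectation determines $E^\star_\delta(\theta)$ up to $O(\log L)$. The lower bound holds for all algorithms (Theorem 3). The upper bound is attained by Track-and-Stop with direct tracking (Theorem 4).

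Expanding this expectation leaves three possibilities for $E^\star_\delta(\theta)-T^\star L$: it is of order $L^{1/2}$, of order $L^{1/3}$, or $O(\log L)$. Theorem 5 says which one holds and gives the exact constants in the first two cases. The square root already appears with three arms of equal variance, and the cube root appears on an explicit instance for each $K\ge3$ (Proposition 6).

We also confirm the conjecture of Jourdan et al. that unknown variances change the characteristic time by a large factor only on easy instances. The second-order cost behaves differently, since its coefficient is unbounded over hard instances (Proposition 7).

**Related work.** The first-order lower bound, Track-and-Stop and direct tracking are due to Garivier and Kaufmann (2016). For unknown variances, Qin and You (2023) proposed other sampling rules, and Ding et al. (2026) obtained less conservative thresholds from the martingales of Wang and Ramdas (2025). Degenne and Serré (2026) give first-order results in great generality. Finite-confidence upper bounds exist for one-parameter families (Barrier et al., 2022; Nguyen and Dam, 2026), the latter with remainder $O(\sqrt{L\log L})$. Deep and Agrawal (2026) prove a central limit theorem for the stopping time of a one-sample test. We know of no earlier second-order lower bound for best-arm identification with unknown variances.

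The closest results concern sequential tests among finitely many hypotheses, with no control over sampling. There, ties between closest alternatives create a $\sqrt L$ term given by a Gaussian maximum (Dragalin et al., 2000). Liu and Song (2026) obtain such an expansion for the minimal expected sample size in multiple testing, with remainder $O(L^{1/4+\varepsilon})$. In best-arm identification, the $K-1$ challengers are always tied at the optimal allocation, and adaptive sampling absorbs these ties. The question is which degeneracies it cannot absorb.

The idea of comparing a deterministic program with its noisy version is standard in stochastic programming (Shapiro, 1991) and in revenue management (Bumpensanti and Wang, 2020). The non-convexity we use is the well-known multimodality of the Behrens–Fisher likelihood (Buot et al., 2007; Drton, 2008).

## 2 Characteristic Times

We fix an instance $\theta$ whose best arm is $1$. The index $a$ ranges over suboptimal arms, and $b$ over all arms.

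### 2.1 Closest Alternatives

Let $y_b(\lambda)=(\mu_b-\lambda)/\sigma_b$ and $d_b(\lambda)=\frac12\log(1+y_b(\lambda)^2)$. After rescaling the allocation, the characteristic time of Jourdan et al. (2023) is
$$T^\star=\min\Big\{\sum_b n_b\ :\ n\in\mathbb R_+^K,\quad n_1d_1(\lambda)+n_ad_a(\lambda)\ge1\ \text{ for all }a\ne1,\ \lambda\in\mathbb R\Big\}.\tag{1}$$
Let $n^\star$ be a minimizer, $w^\star=n^\star/T^\star$ and $f_a=n_1^\star d_1+n_a^\star d_a$. The minimizers of $f_a$ describe the closest alternatives in which arm $a$ catches up with arm $1$.

Let $r_a^-\le r_a^+$ be the smallest and largest values of $d_1/d_a$ at these minimizers, and let $r^\pm=\sum_a r_a^\pm$. When $r_a^-=r_a^+$, we write $r_a$.

**Lemma 2.** The minimizer $n^\star$ is unique. It is the only positive vector such that $\min f_a=1$ for all $a$ and $r^-\le1\le r^+$. Each suboptimal arm is of one of three types:

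- *regular*: $f_a$ has one minimizer, at which $f_a''>0$;
- *split*: $f_a$ has two minimizers, and $f_a''>0$ at both;
- *flat*: $f_a$ has one minimizer, at which $f_a''=f_a'''=0<f_a''''$.

We call split and flat arms *singular*. We say that the instance is *pinned* if $r^-<1<r^+$.

### 2.2 Perturbed Characteristic Time

The ratio $d_1/d_a$ is a smooth decreasing diffeomorphism from $(\mu_a,\mu_1)$ onto $(0,\infty)$. Let $\lambda_a(r)$ be its inverse, and let $h_a(r)=1/d_a(\lambda_a(r))$. Fix a compact interval $I\subset(0,\infty)$ containing every $r_a^\pm$ in its interior.

For $\xi=(\xi_b)_b\in(\mathbb R^2)^K$, define
$$u(y)=\frac{(y,\,-y^2/\sqrt2)}{1+y^2},\qquad \ell_a(r,\xi)=h_a(r)\sum_{b\in\{1,a\}}\big\langle\xi_b,\,u(y_b(\lambda_a(r)))\big\rangle,$$
$$\varphi_a(x,\xi)=\max_{r\in I}\{h_a(r)-xr-\ell_a(r,\xi)\},\qquad \Phi(x,\xi)=x+\sum_a\varphi_a(x,\xi),\qquad V(\xi)=\min_{x\in\mathbb R}\Phi(x,\xi).$$
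The inequality $n_a\ge\varphi_a(n_1,\xi)$ is equivalent to
$$\sum_{b\in\{1,a\}}\big(n_bd_b(\lambda)+\langle\xi_b,u(y_b(\lambda))\rangle\big)\ge1\quad\text{for all }\lambda\in\lambda_a(I).\tag{2}$$
Thus $V$ is the value of (1) when the relevant constraints are perturbed by $\xi$. The vector $\xi_b$ will be the fluctuation of the first two empirical moments of arm $b$. Its Gaussian counterpart is $G=(G_b)_b$, with independent $G_b\sim\mathcal N(0,n_b^\star\,\mathrm{Id}_2)$.

## 3 Optimal Sample Complexity

### 3.1 Lower Bound

The usual change of measure constrains the expectations of the log-likelihood ratios. A correct algorithm must in fact make all of them large on almost every run, which gives a stronger bound.

**Theorem 3.** For every instance $\theta$, there exist $C,\delta_0>0$ such that, for all $\delta\le\delta_0$, every $\delta$-correct algorithm satisfies
$$\mathbb E_\theta[\tau_\delta]\ge L\,\mathbb E\big[V(G/\sqrt L)\big]-C\log L.$$

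The difficulty is that the algorithm chooses when to stop sampling each arm, and so influences the noise that it faces. Appendix D shows that this freedom is worth at most $O(\log L)$.

### 3.2 Upper Bound

Let $N_{t,b}$ be the pull counts after $t$ rounds. Let $\theta_t$ collect the empirical means and variances, both normalized by $N_{t,b}$, and let $\hat a_t$ be the empirical best arm. The algorithm first pulls each arm three times.

**Sampling rule.** If $\underline N_t:=\min_bN_{t,b}<\sqrt t$, pull a least sampled arm. Otherwise, pull an arm minimizing $N_{t,b}-t\,w_b^\star(\theta_t)$.

**Stopping rule.** Stop and recommend $\hat a_t$ when the generalized likelihood ratio (GLR) statistic satisfies
$$Z(t):=\min_{b\ne\hat a_t}\ \min_{\lambda}\ \big\{N_{t,\hat a_t}d_{\hat a_t}(\lambda;\theta_t)+N_{t,b}\,d_b(\lambda;\theta_t)\big\}>\frac{\underline N_t}{\underline N_t-2}\log\frac{Kt^4}{\delta}.\tag{3}$$

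**Theorem 4.** This algorithm is $\delta$-correct. On every instance $\theta$, as $\delta\to0$,
$$\mathbb E_\theta[\tau_\delta]\le L\,\mathbb E\big[V(G/\sqrt L)\big]+O(\log L).$$

By Theorem 3, no other threshold, stopping rule or sampling rule can save more than $O(\log\log(1/\delta))$ samples on any instance.

## 4 Second-Order Terms

### 4.1 Classification of Instances

To each singular arm we attach a linear form in $\xi$:
$$z_a(\xi)=-\frac{\ell_a(r_a^+,\xi)-\ell_a(r_a^-,\xi)}{r_a^+-r_a^-}\ \text{ if $a$ is split},\qquad z_a(\xi)=-\partial_r\ell_a(r_a,\xi)\ \text{ if $a$ is flat}.$$
For a flat arm, let $\gamma_a=\frac34\big(6/|h_a''''(r_a)|\big)^{1/3}$. Define
$$P(z,\xi)=(1-r^-)z+\sum_{a\text{ split}}(r_a^+-r_a^-)\,(z_a(\xi)-z)_+,\qquad Q(z,\xi)=\sum_{a\text{ flat}}\gamma_a\,|z_a(\xi)-z|^{4/3},$$
$$S_{1/2}=\mathbb E\Big[\min_{z\in\mathbb R} P(z,G)\Big],\qquad S_{1/3}=\mathbb E\Big[\min\big\{Q(z,G):z\in\arg\min P(\cdot,G)\big\}\Big].$$

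**Theorem 5.** On every instance, as $\delta\to0$,
$$E^\star_\delta(\theta)=T^\star L+S_{1/2}\,L^{1/2}+(1+o(1))\,S_{1/3}\,L^{1/3}+O(\log L).$$
Both constants are non-negative, and:

1. $S_{1/2}>0$ if and only if the instance is pinned and at least two arms are split;
2. $S_{1/3}>0$ if and only if at least two arms are singular and at least one of them is flat.

Each singular arm asks for its own correction $z_a$ to the number of samples of the best arm. The algorithm can meet one such request, but two requests almost surely disagree. In particular, the remainder is always $O(\log L)$ when $K=2$.

**Known variances.** Our proofs also cover known variances, with $d_b=y_b^2/2$, $u(y)=(y,0)$ and the true variances in $\theta_t$. Each $f_a$ is then a strictly convex quadratic, so every arm is regular. The optimal sample complexity is $T^\star_{\sigma^2}L+O(\log L)$, where $T^\star_{\sigma^2}$ is the value of (1) for this choice of $d_b$. Both polynomial terms are therefore a cost of not knowing the variances.

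### 4.2 Examples

Let $e_k$ be the expected maximum of $k$ independent standard Gaussian variables.

**Proposition 6.** Let $K\ge3$.

1. Let all variances equal $1$, $\mu_a=0$ and $\mu_1=\Delta=y+1/y$, with $y>1$. Let $D_\pm=\frac12\log(1+y^{\pm2})$ and assume that $(K-1)D_-<D_+$. Then
$$E^\star_\delta(\theta)=\frac{K}{\log\Delta}\,L+S_{1/2}\sqrt L+O(\log L),$$
where
$$S_{1/2}=e_{K-1}\,\frac{\big(D_+-(K-1)D_-\big)\sqrt{(D_+-D_-)^2+\frac12(D_+/y-yD_-)^2}}{\Delta\,D_+\,(D_+^2-D_-^2)\sqrt{\log\Delta}}>0.$$
2. Let $q=2^{1-2/K}$, $(\mu_1,\sigma_1^2)=\big(q,\frac{q^3}{2-q}\big)$ and $(\mu_a,\sigma_a^2)=\big(-1,\frac1{2q-1}\big)$. Then
$$E^\star_\delta(\theta)=\frac{K}{\log2}\,L+(S_{1/3}+o(1))\,L^{1/3},\qquad S_{1/3}>0.$$

For $K=3$, the first example covers every gap $\Delta>\sqrt{2+\sqrt5}\approx2.06$. The next result compares the first-order and second-order costs on hard instances.

**Proposition 7.**

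1. Every instance satisfies $T^\star\le T^\star_{\sigma^2}+K$.
2. For every $K\ge3$, there is a sequence of instances along which $T^\star\to\infty$ and
$$S_{1/2}\ge(2-o(1))\,e_{K-1}\sqrt{T^\star/\log T^\star}.$$

By the first part, a ratio $T^\star/T^\star_{\sigma^2}\ge R>1$ forces $T^\star\le KR/(R-1)$. This proves the conjecture of Jourdan et al. (2023, Section 2.2) that large ratios occur only on easy instances.

## 5 Conclusion

We determined the optimal expected sample complexity of Gaussian best-arm identification with unknown variances up to $O(\log\log(1/\delta))$. The first-order lower bound is attainable to this precision exactly when $S_{1/2}=S_{1/3}=0$. Otherwise, every algorithm pays an additional square root or cube root of $\log(1/\delta)$.

These terms require two arms to be singular together, as can happen when several suboptimal arms are identical. Our bounds are asymptotic at a fixed instance. We have not determined the coefficient of $\log L$, or an expansion that is uniform near singular instances.

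## References

- A. Barrier, A. Garivier, T. Kocák. A non-asymptotic approach to best-arm identification for Gaussian bandits. *AISTATS*, 2022.
- P. Bumpensanti, H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.
- M.-L. Buot, S. Hoşten, D. Richards. Counting and locating the solutions of polynomial systems of maximum likelihood equations, II: the Behrens–Fisher problem. *Statistica Sinica*, 2007.
- V. Deep, S. Agrawal. Beyond first-order asymptotics in sequential mean testing. arXiv:2606.04520, 2026.
- R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- M. Ding, Q. Zhao, S. Gao, J. Dong. Unified precision-guaranteed stopping rules for contextual learning. arXiv:2604.07913, 2026.
- V. Dragalin, A. Tartakovsky, V. Veeravalli. Multihypothesis sequential probability ratio tests, II: accurate asymptotic expansions for the expected sample size. *IEEE Transactions on Information Theory*, 2000.
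- M. Drton. Multiple solutions to the likelihood equations in the Behrens–Fisher problem. *Statistics and Probability Letters*, 2008.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.
- M. Jourdan, R. Degenne, E. Kaufmann. Dealing with unknown variances in best-arm identification. *ALT*, 2023. arXiv:2210.00974.
- J. Liu, Y. Song. Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685, 2026.
- N. Nguyen, T. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.
- C. Qin, W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.
- A. Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 1991.
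- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- H. Wang, A. Ramdas. Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. *Sequential Analysis*, 2025.

## Appendix A. Outline and Notation

- Appendix B proves Lemma 2 and the regularity of $T^\star$ and $V$.
- Appendix C gathers the probabilistic tools.
- Appendices D, E and F prove Theorems 3, 4 and 5.
- Appendix G proves Propositions 6 and 7.

The positive constants $c$ and $C$ depend only on $\theta$ and $I$, and may change from line to line. We write $x^\star=n_1^\star$ and $\rho=\sqrt{\log(L)/L}$. Except in the proof of correctness, $L$ is assumed large. Inequalities and maxima between vectors are coordinatewise.

## Appendix B. Properties of the Characteristic Times

**Lemma 8.** There is a linear form $g$ such that $W:=V-T^\star-g$ is non-negative, convex and Lipschitz, with $W(0)=0$. For all $z$ and $\xi$,
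$$\Phi(x^\star+z,\xi)\ge T^\star+g(\xi)+c\min(z^2,1)-C|\xi|^2.\tag{4}$$
If the instance is pinned, then also
$$\Phi(x^\star+z,\xi)\ge T^\star+g(\xi)+c|z|-C|\xi|.\tag{5}$$

**Proof of Lemmas 2 and 8.** The feasible set of (1) is closed and non-empty. The constraints at $\lambda=\mu_1$ and $\lambda=\mu_a$ force all coordinates to be positive. Let $n^\star$ be any minimizer. Then $\min f_a=1$, since otherwise $n_a^\star$ could be lowered.

*Types.* We have
$$f_a'(\lambda)=\sum_{b\in\{1,a\}}\frac{n_b^\star(\lambda-\mu_b)}{\sigma_b^2+(\lambda-\mu_b)^2}.$$
This is negative on $(-\infty,\mu_a]$ and positive on $[\mu_1,\infty)$. It is a cubic polynomial divided by a positive function, and it changes sign at every minimizer. So either there is one minimizer, which is a simple or triple root, or there are two, which are simple roots separated by a third. These are the three types.

*Localization.* Outside a compact subinterval of the interior of $\lambda_a(I)$, we have $f_a\ge1+c$. By continuity, and monotonicity outside the interval between the two means, the following holds.

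> **(Loc)** For $(n,\theta')$ close to $(n^\star,\theta)$, the constraints of (1) at $\theta'$ with $\lambda\notin\lambda_a(I;\theta')$ hold strictly.

*Optimality condition.* We have the identity
$$h_a(r)-x^\star r-n_a^\star=h_a(r)\big(1-f_a(\lambda_a(r))\big).\tag{6}$$
Hence $\varphi_a(x^\star,0)=n_a^\star$, with maximizers $r_a^\pm$. At these points, the left side of (6) has a zero of order two for regular and split arms, and of order four for flat arms.

By Danskin's theorem, the convex function $\Phi(\cdot,0)$ has left derivative $1-r^+$ and right derivative $1-r^-$ at $x^\star$. By (2) and (Loc), the vector $(x,(\varphi_a(x,0))_a)$ is feasible for $x$ near $x^\star$. So $x^\star$ minimizes $\Phi(\cdot,0)$, which gives $r^-\le1\le r^+$ and $V(0)=T^\star$.

Conversely, suppose that a positive vector $n$ satisfies the conditions of Lemma 2, and build $I$ from $n$. The same computation shows that $n_1$ minimizes $\Phi(\cdot,0)$. Every feasible $n'$ then satisfies $\sum_bn_b'\ge\Phi(n_1',0)\ge\sum_bn_b$, so $n$ is optimal.

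*Growth.* Choose probability measures $\pi_a$ on $\{r_a^-,r_a^+\}$ with $\sum_a\int r\,d\pi_a=1$. Set $g(\xi)=-\sum_a\int\ell_a(r,\xi)\,d\pi_a$. Bounding each maximum from below by its $\pi_a$-average gives $\Phi(x,\xi)\ge T^\star+g(\xi)$, so $W\ge0$. The function $\Phi$ is jointly convex, and Lipschitz in $\xi$ uniformly in $x$. Hence $W$ is convex and Lipschitz.

Let $\bar z$ be the projection of $z$ on $[-1,1]$. Shift the support of each $\pi_a$ by $-\kappa\bar z$, for a small constant $\kappa>0$. Using (6), the same averaging gives
$$\Phi(x^\star+z,\xi)\ge T^\star+g(\xi)+\kappa\bar z^2-C\kappa^2\bar z^2-C\kappa|\bar z||\xi|,$$
which implies (4). At $\xi=0$, (4) shows that every minimizer of (1) has first coordinate $x^\star$, so $n^\star$ is unique.

In the pinned case, both one-sided derivatives at $x^\star$ are non-zero. Then $\Phi(x^\star+z,0)\ge T^\star+c|z|$, and (5) follows. ∎

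For small $\varepsilon\in(\mathbb R^2)^K$, let $\theta(\varepsilon)$ be the instance with means $\mu_b+\sigma_b\varepsilon_{b,1}$ and variances $\sigma_b^2(1+\sqrt2\,\varepsilon_{b,2}-\varepsilon_{b,1}^2)$.

**Lemma 9.**

1. The maps $n^\star$, $w^\star$ and $T^\star$ are Lipschitz near $\theta$.
2. For small $\xi$, the minimizer of $\Phi(\cdot,\xi)$ is $x^\star+O(|\xi|)$.
3. For small $\varepsilon$, we have $T^\star(\theta(\varepsilon))\le V\big((n_b^\star\varepsilon_b)_b\big)+C|\varepsilon|^2$.

**Proof.** We use a monotone comparison of maximizers, in the spirit of Topkis (1978). For $p=(\theta',\xi)$ near $(\theta,0)$, let $H_a(r,p)$ be the smooth function $h_a(r)-\ell_a(r,\xi)$ computed at $\theta'$. Consider the convex function
$$x\mapsto x+\sum_a\max_{r\in I}\{H_a(r,p)-xr\}.$$
By (4) and continuity, its minimizers are close to $x^\star$, and the corresponding maximizers are interior to $I$.

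Let $x$ and $x'$ be minimizers for $p$ and $p'$. Let $C$ be a Lipschitz constant in $p$ for all the $\partial_rH_a$, and suppose that $x'-x>C|p-p'|$. Then
$$r\mapsto\big(H_a(r,p')-x'r\big)-\big(H_a(r,p)-xr\big)$$
has a strictly negative derivative. So every maximizer for $(x',p')$ is at most every maximizer for $(x,p)$. Equality is impossible, because interior maximizers are stationary.

By optimality of $x'$, the largest maximizers for $(x',p')$ sum over $a$ to at least $1$. By optimality of $x$, the smallest maximizers for $(x,p)$ sum to at most $1$. This is a contradiction. The minimizer is therefore unique and Lipschitz in $p$, which proves part 2. For $\xi=0$, (Loc) shows that this minimizer, together with the corresponding maxima, solves (1) at $\theta'$. This proves part 1.

For part 3, write $y=y_b(\lambda)$. Uniformly over bounded $\lambda$,
$$d_b(\lambda;\theta(\varepsilon))=\frac12\log\frac{1+y^2+2y\varepsilon_{b,1}+\sqrt2\,\varepsilon_{b,2}}{1+\sqrt2\,\varepsilon_{b,2}-\varepsilon_{b,1}^2}=d_b(\lambda)+\langle\varepsilon_b,u(y)\rangle+O(|\varepsilon|^2).$$
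Take $\xi_b=n_b^\star\varepsilon_b$. Let $n_1$ minimize $\Phi(\cdot,\xi)$ and let $n_a=\varphi_a(n_1,\xi)$. By part 2, $n=n^\star+O(|\varepsilon|)$, so $n_b\varepsilon_b=\xi_b+O(|\varepsilon|^2)$. By (2) and (Loc), the vector $n/(1-C|\varepsilon|^2)$ is feasible for (1) at $\theta(\varepsilon)$. Since $\sum_bn_b=V(\xi)$, the claim follows. ∎

The next lemma describes $V$ near $0$. Let $g_0(\xi)=-\sum_a\ell_a(r_a^-,\xi)$ and $R_\kappa(\xi)=\min_z\{P(z,\xi)+\kappa Q(z,\xi)\}$.

**Lemma 10.** For every $\eta\in(0,1)$, there exists $C_\eta$ such that, for all $\xi$,
$$R_{1-\eta}(\xi)-C_\eta|\xi|^2\le V(\xi)-T^\star-g_0(\xi)\le R_{1+\eta}(\xi)+C_\eta|\xi|^2.\tag{7}$$
Moreover,
$$\min_zP(z,\xi)=\max\Big\{\sum_{a\text{ split}}p_az_a(\xi)\ :\ 0\le p_a\le r_a^+-r_a^-,\ \sum_{a\text{ split}}p_a=1-r^-\Big\}.\tag{8}$$
If the instance is not pinned, then $W(\xi)\le C|\xi|^{4/3}$ for all $\xi$.

**Proof.** For small $(z,\xi)$, the maximum defining $\varphi_a(x^\star+z,\xi)$ is attained near $r_a^-$ or $r_a^+$. Near a zero $r_0$ of order two in (6), the local maximum is
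$$n_a^\star-zr_0-\ell_a(r_0,\xi)+O(z^2+|\xi|^2).$$
For a split arm, the larger of the two local maxima is therefore
$$n_a^\star-zr_a^--\ell_a(r_a^-,\xi)+(r_a^+-r_a^-)(z_a(\xi)-z)_++O(z^2+|\xi|^2).$$

For a flat arm, let $k=|h_a''''(r_a)|/24$. The objective at $r_a+s$ is
$$n_a^\star-zr_a-\ell_a(r_a,\xi)+(z_a(\xi)-z)s-ks^4+O(|s|^5+|\xi|s^2).$$
For any $\eta'>0$ and small enough $s$, the error term is at most $\eta'ks^4+C_{\eta'}|\xi|^2$ in absolute value. Also, $\max_s(ts-ks^4)=\gamma_a|t|^{4/3}$, and the maximizer tends to $0$ with $t$.

Summing over the arms, we obtain, in a neighbourhood of $0$ depending on $\eta$,
$$\big|\Phi(x^\star+z,\xi)-T^\star-g_0(\xi)-P(z,\xi)-Q(z,\xi)\big|\le\eta\,Q(z,\xi)+C_\eta(z^2+|\xi|^2).$$

Since $r^-\le1\le r^+$, projecting $z$ on the convex hull of the $z_a(\xi)$ increases neither $P$ nor $Q$. If no arm is singular, then $P=Q=0$. In both cases, the minimum defining $R_\kappa$ is attained at some $z=O(|\xi|)$. The same holds for $\Phi(x^\star+\cdot,\xi)$, by Lemma 9. This proves (7) for small $\xi$. It extends to all $\xi$ after enlarging $C_\eta$, because $V$, $g_0$ and $R_\kappa$ are $O(1+|\xi|^{4/3})$.

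Identity (8) is linear programming duality. If the instance is not pinned, the polytope in (8) is a single point, so $\min_zP$ is linear in $\xi$. By (7), $W$ is then a linear form plus $O(|\xi|^{4/3})$ near $0$. This linear form vanishes because $W\ge0$. The bound extends to all $\xi$ because $W$ is Lipschitz. ∎

## Appendix C. Optional Stopping and Concentration

Write the $i$-th reward of arm $b$ as $\mu_b+\sigma_bY_{b,i}$, with independent standard Gaussian variables $Y_{b,i}$. Let
$$M_b(n)=\sum_{i\le n}\Big(Y_{b,i},\ \frac{Y_{b,i}^2-1}{\sqrt2}\Big),\qquad M(m)=(M_b(m_b))_b\quad\text{for }m\in\mathbb N^K.$$
The empirical instance is $\theta_t=\theta(\varepsilon_t)$, where $\varepsilon_{t,b}=M_b(N_{t,b})/N_{t,b}$.

For $T\ge2$, let $\mathcal E_T$ be the event that
$$|M_b(n)-M_b(n')|\le C_0\big(\sqrt{(n-n')\log T}+\log T\big)\quad\text{for all }b\text{ and }0\le n'\le n\le T.$$
The increments are sub-exponential. By Bernstein's inequality and a union bound, we can fix $C_0$ so that $\mathbb P(\mathcal E_T^c)\le T^{-10}$.

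**Lemma 11.** Let $N$ be the vector of counts of any algorithm at a bounded stopping time. Let $m\in\mathbb N^K$ have coordinates at least $2$, and let $F$ be convex and $1$-Lipschitz.

1. $\mathbb E[M(N)]=0$ and $\mathbb E[F(M(N\vee m))]\ge\mathbb E[F(M(m))]$.
2. If $N\le m$ almost surely, then $\mathbb E[F(M(N))]\le\mathbb E[F(M(m))]$.
3. For all $s>0$, $\ \big|\mathbb E[F(M(m))]-\mathbb E[F(sG)]\big|\le C+C\sum_b\big|\sqrt{m_b}-s\sqrt{n_b^\star}\big|$.

**Proof.** Let $\mathcal H_n^b$ be generated by the internal randomization, the whole reward sequences of the arms other than $b$, and the first $n$ rewards of arm $b$. In this filtration, $M_b$ is a martingale and $N_b$ is a bounded stopping time. Moreover, $M(m)$ is $\mathcal H^b_{m_b}$-measurable and $M(N)$ is $\mathcal H^b_{N_b}$-measurable.

Optional stopping, applied to each $b$, gives $\mathbb E[M(N)]=0$ and $\mathbb E[M(N\vee m)\mid M(m)]=M(m)$. If $N\le m$, it also gives $\mathbb E[M(m)\mid M(N)]=M(N)$. Jensen's inequality yields parts 1 and 2.

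For part 3, we use the mean central limit theorem (Goldstein, 2010). For i.i.d. centered variables $X_i$ with unit variance, it bounds the Wasserstein-1 distance between the law of $\sum_{i\le n}X_i$ and $\mathcal N(0,n)$ by $\mathbb E|X_1|^3$.

By Cochran's theorem,
$$M_b(n)=\Big(\sqrt n\,U,\ \frac{\chi-(n-1)+U^2-1}{\sqrt2}\Big),$$
where $U\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{n-1}$ are independent. Applying the bound to $\chi$ shows that $M_b(n)$ is within Wasserstein-1 distance $O(1)$ of $\mathcal N(0,n\,\mathrm{Id}_2)$. Rescaling this Gaussian gives part 3. ∎

## Appendix D. Proof of the Lower Bound

Fix a $\delta$-correct algorithm. Let $T=\lceil2T^\star L\rceil$, $\bar\tau=\min(\tau_\delta,T)$, $N=N_{\bar\tau}$ and $\xi=M(N)/L$.

**Pathwise constraints.** Fix $a$ and $r\in I$, and let $\lambda=\lambda_a(r)$. Let $\theta'$ be obtained from $\theta$ by giving each arm $b\in\{1,a\}$ the distribution $\mathcal N(\lambda,\sigma_b^2+(\mu_b-\lambda)^2)$. For a reward $\mu_b+\sigma_bY$, with $y=y_b(\lambda)$, the log-likelihood ratio of $\theta$ against $\theta'$ is
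$$d_b(\lambda)-\frac{Y^2}2+\frac{(Y+y)^2}{2(1+y^2)}=d_b(\lambda)+\Big\langle\Big(Y,\frac{Y^2-1}{\sqrt2}\Big),u(y)\Big\rangle.$$
At time $\bar\tau$, the log-likelihood ratio is thus
$$\Lambda_{a,r}=\sum_{b\in\{1,a\}}\big(N_bd_b(\lambda)+\langle M_b(N_b),u(y_b(\lambda))\rangle\big).$$

The parameter $\theta'$ is a limit of instances whose unique best arm is not $1$. The probability of $\{\tau_\delta\le T,\ \hat a=1\}$ is continuous in the parameter, so it is at most $\delta$ under $\theta'$. A change of measure gives
$$\mathbb P_\theta\big(\tau_\delta\le T,\ \hat a=1,\ \Lambda_{a,r}\le L-10\log L\big)\le L^{-10}.$$

Take a union bound over $a$ and over a grid of $I$ with mesh $1/L$, and discard the event of a wrong recommendation. On $\mathcal E_T$, the map $r\mapsto\Lambda_{a,r}$ is $CL$-Lipschitz. We obtain an event $\mathcal G\subset\mathcal E_T$ with $\mathbb P_\theta(\mathcal G^c)=O(L^{-9})$ on which either $\bar\tau=T$, or $\Lambda_{a,r}\ge L-C\log L$ for all $a$ and $r\in I$. In the second case, multiplying by $h_a(r)/L$ gives
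$$N_a/L\ge\varphi_a(N_1/L,\xi)-C\rho^2\ \text{ for all }a,\qquad\text{hence}\qquad\bar\tau/L\ge\Phi(N_1/L,\xi)-C\rho^2.\tag{9}$$

**Stopping an arm early does not help.** Let $p=1$ if the instance is pinned, and $p=4/3$ otherwise. By Lemmas 8 and 10, $W\le C|\cdot|^p$. For a large constant $A$, set
$$\eta=A\rho^{2-p},\qquad m_b=\lfloor(1-\eta)n_b^\star L\rfloor,\qquad\xi'=M(N\vee m)/L.$$
On $\mathcal E_T$, we have $|\xi|,|\xi'|\le C\rho$, with $C$ independent of $A$. We claim that, on $\mathcal G$,
$$\bar\tau/L\ge T^\star+g(\xi)+W(\xi')-C\rho^2.\tag{10}$$

This is clear if $\bar\tau=T$, so assume (9). If $N\ge m$, then $\xi'=\xi$, and (10) follows from $\Phi\ge V$.

Otherwise, $N_b/L\le(1-\eta)n_b^\star$ for some $b$. Let $z=N_1/L-x^\star$. Then $|z|\ge c\eta-C\rho$. This is immediate if $b=1$. If $b\ne1$, it follows from (9), because $\varphi_b$ is Lipschitz and $\varphi_b(x^\star,0)=n_b^\star$. As $\eta\ge A\rho$, we get $|z|\ge c\eta/2$ for large $A$. By (5) and (4),
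$$\Phi(x^\star+z,\xi)-T^\star-g(\xi)\ge\begin{cases}cA\rho-C\rho&\text{if }p=1,\\ cA^2\rho^{4/3}-C\rho^2&\text{if }p=4/3.\end{cases}$$
For a large enough fixed $A$, the right side exceeds the bound $C\rho^p$ on $W(\xi')$. This proves (10).

**Taking expectations.** By Doob's inequality, the right side of (10) has a bounded second moment. By Cauchy–Schwarz, its expectation on $\mathcal G^c$ is $O(L^{-4})$.

Let $\psi(s)=\mathbb E[W(sG)]$ and $s_0=L^{-1/2}$. Parts 1 and 3 of Lemma 11 give
$$\mathbb E_\theta[\bar\tau]/L\ge T^\star+\mathbb E[W(M(m)/L)]-C\rho^2\ge T^\star+\psi\big(s_0\sqrt{1-\eta}\big)-C\rho^2.$$
The function $\psi$ is convex and non-negative, so
$$\psi(s_0)-\psi\big(s_0\sqrt{1-\eta}\big)\le\eta\,\psi(2s_0)\le C\rho^{2-p}s_0^p\le C\rho^2.$$
Finally, $T^\star+\psi(s_0)=\mathbb E[V(G/\sqrt L)]$, $L\rho^2=\log L$ and $\tau_\delta\ge\bar\tau$. No constant depends on the algorithm, which proves Theorem 3. ∎

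## Appendix E. Proof of the Upper Bound

Almost surely, the empirical means are distinct and the empirical variances are positive at all times $t\ge3K$. The algorithm is therefore well defined.

**Correctness.** Suppose that the algorithm stops at time $t$ with $\hat a_t=a\ne1$. The empirical means satisfy
$$0\le\mu_{t,a}-\mu_{t,1}\le|\mu_{t,a}-\mu_a|+|\mu_{t,1}-\mu_1|.$$
So some $\lambda$ satisfies $|\mu_{t,b}-\lambda|\le|\mu_{t,b}-\mu_b|$ for both $b\in\{1,a\}$. By (3),
$$\sum_{b\in\{1,a\}}(N_{t,b}-2)\,d_b(\mu_b;\theta_t)>\log\frac{K(N_{t,1}+N_{t,a})^4}{\delta}.$$

Let $D$ be the value of $d_b(\mu_b;\cdot)$ computed from the first $n\ge3$ rewards of arm $b$. Then $e^{-2D}$ has distribution $\mathrm{Beta}(\frac{n-1}2,\frac12)$, so
$$\mathbb E\big[e^{(n-2)D}\big]=\frac{\sqrt\pi\,\Gamma(n/2)}{\Gamma((n-1)/2)}\le\sqrt{\pi n/2}.$$
With known variances, this expectation equals $\sqrt{n/2}$, and the same bound holds. By independence of the reward sequences, Markov's inequality and a union bound, the error probability is at most
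$$\delta\sum_{n,n'\ge3}\frac{\pi\sqrt{nn'}}{2(n+n')^4}\le\frac{\pi\delta}4\sum_{k\ge6}k^{-2}<\delta.$$

**Tracking.** Let the sampling rule run forever, and write $w_t=w^\star(\theta_t)$. For large $t$, we have $\underline N_t\ge\sqrt{t/2}$. Indeed, otherwise every round in $[t/2,t)$ pulls an arm whose count is below $\sqrt{t/2}$, and there are at most $K(\sqrt{t/2}+1)$ such pulls.

Let $T$ be large and work on $\mathcal E_T$. All estimates below are uniform on this event. Forced exploration gives $w_t=w^\star+o(1)$ for $\sqrt T\le t\le T$.

If arm $b$ is pulled at time $s+1$, then $N_{s,b}\le\max(3,\sqrt s,\,s\,w_{s,b})$. Hence $N_{t,b}\le t\,w_b^\star+o(T)$ for all $t\le T$. Since the counts sum to $t$, we get $N_t=t\,w^\star+o(T)$.

In particular, all counts are of order $T$ after time $T/8$. The definition of $\mathcal E_T$ then gives, for $T/8\le s\le t\le T$,
$$|\varepsilon_t|\le C\sqrt{\frac{\log T}T},\qquad|\varepsilon_t-\varepsilon_s|\le\frac CT\big(\sqrt{(t-s)\log T}+\log T\big).\tag{11}$$

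Let $t\in[T/4,T]$, and let $s+1\le t$ be the last time at which arm $b$ was pulled. The estimate on the counts shows that $s\ge T/8$ and that this pull was not forced. By Lemma 9 and (11),
$$N_{t,b}-t\,w_{t,b}\le1+s\,w_{s,b}-t\,w_{t,b}\le1-c(t-s)+C\big(\sqrt{(t-s)\log T}+\log T\big)\le C\log T.$$
These differences sum to zero over $b$, so
$$|N_t-t\,w_t|\le C\log T\quad\text{for all }t\in[T/4,T].\tag{12}$$

**Stopping.** By (12), $N_t\ge(t-C\log T)\,w_t$, so $Z(t)\ge(t-C\log T)/T^\star(\theta_t)$. If $T\ge T_0:=\lceil2T^\star L\rceil$, the threshold in (3) is at most $L+C\log T$ on $[T/4,T]$. Hence there is a constant $C_1$ such that, on $\mathcal E_T$, we have $\tau_\delta\le t$ for every $t\in[T/4,T]$ satisfying
$$t\ge L\,T^\star(\theta_t)+C_1\log T.\tag{13}$$
The time $t=T$ satisfies (13). Thus $\mathbb P(\tau_\delta>T)\le T^{-10}$ for all $T\ge T_0$, and $\mathbb E[\tau_\delta\mathbf 1_{\mathcal E_{T_0}^c}]=o(1)$.

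Now take $T=T_0$, and let $\tau'$ be the first $t\ge T/4$ satisfying (13). On $\mathcal E_T$, we have $\tau_\delta\le\tau'\le T$. We also have $\tau'-1\ge T/4$, because $T/4\sim T^\star L/2$. So (13) holds at $\tau'$ and fails at $\tau'-1$. With Lemma 9, (11) and (12), this gives
$$\tau'=L\,T^\star(\theta_{\tau'})+O(\log L),\qquad N_{\tau'}=L\,n^\star+O(L\rho).$$

Set $m_b=\lceil n_b^\star L+C_2L\rho\rceil$, with $C_2$ large enough that $N_{\tau',b}<m_b$ for all $b$ on $\mathcal E_T$. Let $\bar\tau$ be the minimum of $\tau'$ and the first time at which some $N_{t,b}$ reaches $m_b$. This is a bounded stopping time, with $N_{\bar\tau}\le m$. Let $\xi=M(N_{\bar\tau})/L$.

On $\mathcal E_T$, we have $\bar\tau=\tau'$ and $n_b^\star\varepsilon_{\bar\tau,b}=\xi_b+O(\rho^2)$. Part 3 of Lemma 9 then gives $\tau_\delta\le L\,V(\xi)+C\log L$ on this event. Since $V(\xi)$ has a bounded second moment, the contribution of $\mathcal E_T^c$ is negligible. Parts 2 and 3 of Lemma 11 yield
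$$\mathbb E[\tau_\delta]\le L\,\mathbb E[V(\xi)]+C\log L\le L\,\mathbb E[V(M(m)/L)]+C\log L\le L\,\mathbb E[V(G/\sqrt L)]+C\log L.$$
The last step uses $\sqrt{m_b}-\sqrt{n_b^\star L}=O(\sqrt{\log L})$. This proves Theorem 4. ∎

## Appendix F. Proof of the Classification

**Expansion.** Let $s=L^{-1/2}$. By Theorems 3 and 4, $E^\star_\delta(\theta)=L\,\mathbb E[V(sG)]+O(\log L)$. Since $P$ and $Q$ are homogeneous in $(z,\xi)$, of degrees $1$ and $4/3$,
$$R_\kappa(sG)=s\min_zP(z,G)+\kappa s^{4/3}\min_z\Big\{\frac{P(z,G)-\min P(\cdot,G)}{\kappa s^{1/3}}+Q(z,G)\Big\}.$$
The last minimum can be restricted to the convex hull of the $z_a(G)$, which is compact. As $s\downarrow0$, it therefore increases to the minimum of $Q(\cdot,G)$ over $\arg\min P(\cdot,G)$. This limit is at most $C|G|^{4/3}$. By monotone convergence,
$$\mathbb E[R_\kappa(sG)]=s\,S_{1/2}+\kappa s^{4/3}(1-o(1))\,S_{1/3}.$$
If $S_{1/3}=0$, the last term is exactly zero, and (7) with $\eta=1/2$ gives the expansion. If $S_{1/3}>0$, apply (7) with arbitrarily small $\eta$.

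**Non-degeneracy.** The coefficient of $\xi_a$ in $\ell_a(r,\xi)$ is the non-zero vector
$$v_a(r)=h_a(r)\,u(y_a(\lambda_a(r))).$$
The ratio of its second coordinate to its first is $-y_a(\lambda_a(r))/\sqrt2$, whose derivative in $r$ never vanishes. So $v_a$ is injective and $v_a'\ne0$. Conditionally on $G_1$, the variables $z_a(G)$ of the singular arms are therefore independent non-degenerate Gaussians.

**Positivity of $S_{1/2}$.** By (8), $S_{1/2}$ is the expected maximum of centered Gaussian variables indexed by a polytope. By non-degeneracy, it is zero if the polytope is a point, and positive otherwise. The polytope has more than one point exactly when at least two arms are split and $0<1-r^-<r^+-r^-$. The latter condition says that the instance is pinned.

**Positivity of $S_{1/3}$.** If no arm is flat, then $Q=0$. If a flat arm $a$ is the only singular arm, then $P=0$, and $Q$ vanishes at $z=z_a$. In both cases, $S_{1/3}=0$.

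If two arms are flat, their variables $z_a(G)$ differ almost surely, so $\min_zQ(z,G)>0$.

It remains to treat the case of a flat arm and at least one split arm. Then $r^-<1$ or $r^+>1$.

- If $r^-<1$, every minimizer of $P(\cdot,G)$ is at most the largest $z_a(G)$ of a split arm. With positive probability, the variable of the flat arm exceeds this value.
- If $r^+>1$, every minimizer is at least the smallest $z_a(G)$ of a split arm. With positive probability, the variable of the flat arm is below this value.

In both cases, $S_{1/3}>0$. This proves Theorem 5. ∎

## Appendix G. Proofs for the Examples

Suppose that the suboptimal arms are identical and split, and that $\alpha:=(1-r^-)/(r_a^+-r_a^-)\in(0,1]$. Then (8) equals $(1-r^-)\max_az_a(\xi)$. The contribution of $G_1$ is centered and common to all the $z_a(G)$, so
$$S_{1/2}=\alpha\,e_{K-1}\sqrt{n_a^\star}\ \big|v_a(r_a^+)-v_a(r_a^-)\big|.\tag{14}$$

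**Proof of Proposition 6, part 1.** Take $n_b=1/\log\Delta$ for all $b$. The identity
$$(1+\lambda^2)\big(1+(\Delta-\lambda)^2\big)=\Delta^2+\big(1-\lambda(\Delta-\lambda)\big)^2$$
shows that $f_a$ has minimum $1$, attained at $\lambda=y$ and $\lambda=1/y$. So all suboptimal arms are split, with $r_a^-=D_-/D_+$ and $r_a^+=D_+/D_-$. The assumption gives $r^-<1<r^+$. By Lemma 2, $n=n^\star$ and $T^\star=K/\log\Delta$. We have
$$\alpha=\frac{D_-(D_+-(K-1)D_-)}{D_+^2-D_-^2}\le1,\qquad v_a(r_a^+)=-\frac{\big(1,\ 1/(\sqrt2\,y)\big)}{\Delta D_-},\qquad v_a(r_a^-)=-\frac{\big(1,\ y/\sqrt2\big)}{\Delta D_+}.$$
Equation (14) gives the value of $S_{1/2}$. No arm is flat, so $S_{1/3}=0$. ∎

**Proof of Proposition 6, part 2.** Take $(n_1,n_a)$ proportional to $(2q-1,\,2-q)$. Up to a positive factor, the numerator of $f_a'$ is
$$(\lambda-q)\big((2q-1)(\lambda^2+2\lambda)+2q\big)+(\lambda+1)\big((2-q)(\lambda^2-2q\lambda)+2q^2\big)=(1+q)\lambda^3.$$
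So $0$ is the unique minimizer, and it is a triple root. Moreover,
$$d_1(0)=\tfrac12\log(2/q)=\frac{\log2}K,\qquad d_a(0)=\tfrac12\log(2q)=\frac{(K-1)\log2}K,$$
which gives $r^-=r^+=1$. Normalize $n$ so that $f_a(0)=1$. By Lemma 2, $n=n^\star$, and $T^\star=n_1+(K-1)n_a=K/\log2$. All $K-1\ge2$ suboptimal arms are flat, and Theorem 5 concludes. ∎

**Proof of Proposition 7, part 1.** Let $n$ be optimal for known variances. Fix $a$ and $\lambda$, and let $p_b=n_by_b(\lambda)^2/2$, so that $p_1+p_a\ge1$. The inequality $\frac12\log(1+x)\ge x/(2+x)$ gives
$$(n_b+1)\,d_b(\lambda)\ge\frac{(n_b+1)p_b}{n_b+p_b}\ge\min(p_b,1).$$
Hence $(n_b+1)_b$ is feasible for (1). ∎

**Proof of Proposition 7, part 2.** Let $y\in(0,1/2)$ be small, and let $D=\frac12\log(1+y^2)$. For $s\in(0,1]$, take $(\mu_1,\sigma_1)=(y,1)$ and $(\mu_a,\sigma_a)=(-sy,s)$. Consider
$$F_s(\lambda)=d_1(\lambda)+s\,d_a(\lambda)=\tfrac12\log\big(1+(y-\lambda)^2\big)+\tfrac s2\log\big(1+(y+\lambda/s)^2\big).$$
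Its minimizers lie in $(-sy,y)$. We have $F_s'(0)=0$, and $F_s$ is strictly convex on $[-sy,s(1-y)]$. So any minimizer other than $0$ is at least $s(1-y)$. There is no such minimizer for $s=1$. There is one for small $s$, since $F_s(y)\to0$ as $s\to0$, while $F_s(0)\ge D$.

Fix $s$ to be the supremum of the values for which a non-zero minimizer exists. By compactness, $F_s$ has a minimizer $\lambda'\ge s(1-y)$, so $s<1$. By continuity from the right, $0$ is also a minimizer.

Set $n_1=1/((1+s)D)$ and $n_a=sn_1$, so that $\min f_a=1$. At $\lambda=0$, we have $d_1=d_a$, so $r_a^+=1$. At $\lambda'$, we have $d_a\ge\frac12\log2$ and $d_1\le D$, so $r_a^-=O(y^2)$. Since $K\ge3$, we get $r^-<1<r^+$ for small $y$. By Lemma 2, $n=n^\star$. Moreover, $\alpha\le1$, and $\alpha\to1$ as $y\to0$.

From $n_ad_a(\lambda')\le1$, we get $n_a\le2/\log2$. Hence $s=O(y^2)$ and $T^\star\sim2/y^2$. Since $s\ge n_aD\ge n_ay^2/3$, the constraint at $\lambda=\mu_1$ gives
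$$2\le n_a\log\big(1+4y^2/s^2\big)\le2n_a\log(1/y)+n_a\log\big(1+36/n_a^2\big).$$
The last term tends to $0$ with $n_a$. It follows that $n_a\ge(1-o(1))/\log(1/y)$.

Finally, $|v_a(r_a^+)|=|u(y)|/D\sim2/y$, while $v_a(r_a^-)$ stays bounded. By (14),
$$S_{1/2}\ge\frac{(2-o(1))\,e_{K-1}}{y\sqrt{\log(1/y)}}=(2-o(1))\,e_{K-1}\sqrt{T^\star/\log T^\star}.\qquad∎$$
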